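# Tree-Like Content Placement for Underloaded Video-on-Demand Systems: Exact Loss and Optimality at Large Fixed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study content placement in a peer-to-peer video-on-demand system, modelled as a loss network with repacking whose catalogue grows with the number of boxes. Tan and Massoulié showed that the loss of an underloaded system can be made to vanish as the storage $M$ per box tends to infinity. We determine the optimum at a fixed $M$. Suppose that contents are equally popular, the load is below one, $M$ exceeds a constant, and the storage allows an integer number of replicas per content. Then no placement, on any number of boxes, has blocking probability below the value given by an explicit recursion. Random regular placement attains this value as the system grows. For several popularity classes, under a bound on the largest popularity, the optimum is the infimum of the same recursion over nearly regular placements.

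Both results rest on a comparison with a tree. For large $M$, cycles strictly increase the loss of any load-balanced placement with request rates of order one and of order $M$ replicas per content. This comparison can fail without such assumptions. After averaging over the load, its non-strict form holds for every placement, storage size and popularity profile.

## I. Introduction

A peer-to-peer Video-on-Demand (VoD) system serves requests from small boxes, and passes to a data center the requests that the boxes cannot handle. The operator chooses which contents each box stores, and wants this overflow to be as small as possible.

Tan and Massoulié [1] formulated the question for a loss network in which ongoing requests may be moved between boxes. When the catalogue is proportional to the number of boxes, they proved that bounded storage forces a positive loss, and that the loss of an underloaded system can be made to vanish as storage grows. This leaves the optimization problem open at every finite storage size. What is the smallest possible loss, and which placement achieves it?

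Replica counts do not answer this question, because the loss also depends on which contents share boxes. Comparing placements is delicate. Rejecting one request can save more than one later request, so an additional constraint need not increase the loss.

We obtain three results.

- **Exact loss (Theorem 1).** Consider load-balanced placements with request rates of order one and of order $M$ replicas per content. For every sufficiently large $M$, a recursion on a tree gives a lower bound on the loss, and locally tree-like placements attain it asymptotically.
- **Exact optimum (Theorem 2).** For equal popularities, load below one, large $M$ and an integer mean number of replicas, random regular placement is optimal among *all* placements as the number of boxes grows. The storage stays fixed, and there is no error term in $M$. For unequal popularities, under a bound on the largest one, the optimum is given by a variational formula.
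- **Arbitrary parameters (Theorem 3).** Averaged over the load, the lower bound needs no assumption.

Section II reviews related work, and Section III describes the model. Sections IV, V and VI present the three results. The longer proofs are in the Appendix.

## II. Related Work

Leconte, Lelarge and Massoulié [3], [4] computed the size of a maximum matching between boxes and a batch of independent requests, for random placements with fixed storage. They used it to optimize replica counts for large storage. Our recursion resembles theirs, but a loss network conditions all request numbers on joint feasibility, and our optimality result covers arbitrary placements. In [5], the same authors studied the dynamic system without repacking through a mean-field approximation.

For static flexibility networks, Li, Niu, Wei and Xu [6] showed that random regular graphs need asymptotically the smallest degree as the target loss tends to zero. We keep the degree fixed.

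Trees are known to be extremal for several partition functions. Examples are matchings in bipartite graphs [7], and forests and random-cluster models with $q<1$ on regular graphs [8], [9]. Theorem 3 is of this kind. Theorems 1 and 2 concern the logarithmic derivative of a partition function, which such inequalities do not control.

The proofs borrow several ideas: implied costs [2], expansion in cycles [10], backward exploration of a loss network [11], approximation of a set by a few neighbourhoods [12], an inequality of Capéraà [13], and the decrease of a Bethe functional along monotone iterations [14].

## III. Model Description

There are $B$ boxes. Each stores at most $M$ contents and serves at most $U$ requests at a time. A *placement* is a bipartite graph $G$ between contents and boxes. For a set $S$ of contents, $\Gamma(S)$ is the set of boxes holding a content of $S$. The number of replicas of content $c$ is $d_c=|\Gamma(c)|$.

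Requests for $c$ arrive as a Poisson process of rate $\nu_c$ and have mean duration one. A request is accepted whenever the ongoing requests can be repacked to make room for it. By Hall's theorem, a vector $n$ of ongoing requests is feasible if and only if
$$n(S):=\sum_{c\in S}n_c\le U|\Gamma(S)|\qquad\text{for all }S.$$
Whatever the distribution of the durations, the stationary law is that of independent variables $D_c\sim\mathrm{Poi}(\nu_c)$ conditioned on feasibility [1], [2].

Let $L(G)$ be the stationary rate of rejected requests. The blocking probability is $L(G)/\sum_c\nu_c$. If $Z(t)$ is the probability that independent $\mathrm{Poi}(t\nu_c)$ demands are feasible, then
$$L(G)=-Z'(1)/Z(1).\tag{1}$$

Two contents are *adjacent* if they share a box. Connectivity and distance between contents refer to this adjacency. A $k$-fold *lift* of $G$ replaces each vertex by $k$ copies and each edge by a perfect matching between the copies. Every finite graph, even one with multiple edges, has lifts of arbitrarily large girth. The *universal cover* is the tree of non-backtracking walks from a vertex. A sequence of placements is *locally tree-like* if, for every $r$, the fraction of contents whose $r$-neighbourhood contains a cycle tends to zero.

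## IV. Loss under a Given Placement

### A. The Tree Recursion

On a tree, a content first uses the boxes below it and passes its remaining load to the box above. For an edge $e=(c,b)$, let $X_e$ be the load that $c$ passes to $b$, and let $Y_e$ be the capacity that $b$ has left for $c$.

---

**Tree Recursion.** Start from $Y_e=U$ and iterate the following updates of distributions, with independent variables on each right-hand side:
$$X_e\leftarrow\Big(D_c-\sum_{f\ni c,\,f\ne e}Y_f\Big)^+,\qquad Y_e\leftarrow U-\sum_{f\ni b,\,f\ne e}X_f\ \text{ conditioned to be nonnegative}.$$
In the limit, set
$$\beta_c=\frac{\Pr(D_c=\sum_{e\ni c}Y_e)}{\Pr(D_c\le\sum_{e\ni c}Y_e)},\qquad \ell(G)=\sum_c\nu_c\beta_c.$$

---

The iteration always converges (Appendix B). Its successive steps give the exact blocking probability of the root in growing balls of the universal cover. In particular, lifting does not change $\ell(G)/B$.

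### B. Cycles Increase the Loss

Fix $U$, $\Lambda\ge1$ and $\varepsilon\in(0,1)$. A placement is *admissible* if
$$\Lambda^{-1}\le\nu_c\le\Lambda,\qquad M/\Lambda\le d_c\le\Lambda M\qquad\text{for all }c.$$
It is *balanced* if $\sum_{c:\,b\in\Gamma(c)}\nu_c/d_c\le(1-\varepsilon)U$ for every box $b$.

**Theorem 1.** There is $M_0(U,\Lambda,\varepsilon)$ such that the following holds for each $M\ge M_0$.

(i) Every admissible balanced placement satisfies $L(G)\ge\ell(G)$. The inequality is strict if $G$ has a cycle.

(ii) Along any locally tree-like sequence of admissible balanced placements, $(L(G)-\ell(G))/\sum_c\nu_c\to0$. ⋄

To compare against all placements, we need a version that tolerates exceptional contents.

**Proposition 1.** Fix $A>0$, and let $M\ge M_0(U,\Lambda,\varepsilon,A)$. Suppose that $G$ becomes admissible and balanced when a set $\mathcal D$ of contents is removed. Let $H$ be an admissible placement obtained from $G$ by deleting some contents of $\mathcal D$ and giving new private boxes to the others. Then
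$$L(G)\ge\ell(H)-M^{-AM}\big(|\mathcal D|+|\Gamma(\mathcal D)|\big).\qquad\diamond$$

Let $E_c(d)=\nu_c\Pr(D_c=Ud)/\Pr(D_c\le Ud)$. This is the Erlang loss rate of $c$ on $d$ private boxes.

**Lemma 1.** Take two admissible placements, possibly with multiple edges, in which every content has at least $d_0$ replicas. Suppose that they agree except on $x$ contents, which may be added, deleted or placed differently. Then their values of $\ell-\sum_cE_c(d_c)$ differ by at most $xM^{-(2-o(1))Ud_0}$. ⋄

All three statements are proved in Appendix A.

## V. Optimal Content Placement

We use the large catalogue model of [1]. There are finitely many classes, and class $i$ has $\alpha_iB$ contents of rate $\nu_i>0$, with $\alpha_i$ rational. Put $\alpha=\sum_i\alpha_i$ and $\bar d=M/\alpha$. The load is $\rho=\sum_i\alpha_i\nu_i/U$. Let $P^*(M)$ be the infimum of the blocking probability over all $B$ and all placements.

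**Assumption 1.** $\alpha\max_i\nu_i<U$. ⋄

With one class, this is exactly $\rho<1$. Choose $\kappa\in(0,1/10]$ with $\alpha\max_i\nu_i<(1-\kappa)U$, and put $d_0=\lceil(1-\kappa)\bar d\rceil$. A placement is *nearly regular* if $d_0\le d_c\le2\bar d$ for all $c$. Such placements are admissible and balanced, with $\Lambda$ and $\varepsilon$ independent of $M$.

**Theorem 2.** Under Assumption 1, the following holds for every sufficiently large $M$.

(i) $P^*(M)=\inf\ell(G)/\sum_c\nu_c$, where the infimum is over nearly regular placements. Placements of arbitrarily large girth approach this value.

(ii) Suppose that there is one class and that $d=\bar d$ is an integer. Let $\beta$ be the common value of $\beta_c$ when every content has $d$ replicas and every box holds $M$ contents. Then every placement has blocking probability at least $\beta$. For a uniformly random placement with these degrees, the blocking probability converges in probability to $\beta$ as $B\to\infty$. Thus $P^*(M)=\beta$. ⋄

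For example, take $U=1$ in (ii). Starting from $y=0$, iterate
$$y\leftarrow(M-1)\frac{\sum_i\binom{d-1}{i}y^i\Pr(D=d-i)}{\sum_i\binom{d-1}{i}y^i\Pr(D\le d-1-i)}.$$
At the limit,
$$P^*(M)=\frac{\sum_i\binom di y^i\Pr(D=d-i)}{\sum_i\binom di y^i\Pr(D\le d-i)}.$$

*Proof.* For degrees $j$ of order $M$, we have $E_c(j)=M^{-(1+o(1))Uj}$ and $E_c(j-1)\ge4E_c(j)$.

(i) Let $G$ be any placement. Call a content *poor* if $d_c<d_0$, and *rich* if $d_c>2\bar d$. Let $p$ be the number of poor contents, and let $q$ be the total number of replicas of rich contents. Form $H$ by deleting the rich contents and padding each poor content with private boxes up to $d_0$ replicas.

The mean degree in $G$ is at most $\bar d$, so at least $q/(2\bar d)$ contents have $d_c<\bar d$. Among them choose a set $\mathcal Y$ of size $\max(p,\lceil q/(2\bar d)\rceil)$ containing all poor contents. Change the degrees of $G$ as follows.

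1. Reduce every rich content to $\lfloor3\bar d/2\rfloor$ replicas. This frees at least $q/4$ slots.
2. Give each $c\in\mathcal Y$ the degree $\max(d_c,d_0)+1$. The total now exceeds $BM$ by at most $p\bar d$.
3. While the total exceeds $BM$, reduce by one some degree larger than $\bar d$.

Place the changed contents in the slots not used by unchanged contents, allowing multiple edges. The result $G'$ is nearly regular, and differs from $H$ on $O(M)|\mathcal Y|$ contents.

Compare the Erlang terms of $H$ and $G'$. Step 2 saves at least $M^{-(1+o(1))U\bar d}$ per member of $\mathcal Y$, and at least $M^{-(1-\kappa+o(1))U\bar d}$ per poor content. Step 1 costs at most $|\mathcal Y|M^{-1.4U\bar d}$. Step 3 costs at most $pM^{-(1-o(1))U\bar d}$. Lemma 1 therefore gives
$$\ell(H)\ge\ell(G')+|\mathcal Y|M^{-1.1U\bar d}.$$

Apply Proposition 1 with $A=2U/\alpha$, taking for $\mathcal D$ the poor and rich contents. Since $|\mathcal D|+|\Gamma(\mathcal D)|=O(M)|\mathcal Y|$, we get $L(G)\ge\ell(G')$. A lift of $G'$ removes the multiple edges without changing $\ell/B$. This proves the lower bound. The upper bound follows from Theorem 1(ii), applied to lifts of growing girth.

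(ii) In $G'$, put $k=\sum_c(d-d_c)^+$. At most $k$ contents have degree above $d$, and at most $k$ have degree below $d$. Place all of them again with degree $d$. The sum of Erlang terms decreases by at least $3kE(d)-kE(d)$, which dominates the error in Lemma 1. Hence $\ell(G')\ge\beta\sum_c\nu_c$. Random biregular graphs are locally tree-like in probability, so Theorem 1(ii) completes the proof. ∎

The exact optimum refers to the acceptance rule of Section III. Other rules can gain very little.

**Corollary 1.** Suppose that Assumption 1 holds and durations are exponential. Fix $A>0$, and let $M$ be sufficiently large. For any placement and any non-anticipating admission policy that never interrupts an accepted request, the long-run blocking probability is at least $P^*(M)-M^{-AM}$. ⋄

The proof is at the end of Appendix A.

## VI. Arbitrary Storage and Popularity

**Remark 1.** The inequality $L\ge\ell$ does not hold for all placements. Take $U=1$ and two boxes, both holding the same two contents of small rate $w$. Let each box also hold $k$ further contents of rate $\nu$, each with one more replica in a private box. Put $y(t)^{-1}=1+k\nu^2t^2/(2+2\nu t)$. The trace formula (4) below gives
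$$L-\ell=w^2\,\frac{d}{dt}\big[t^2(y^2-y^4)\big]_{t=1}+O(w^3).$$
As $k\to\infty$ with $k\nu^2=4$, the derivative tends to $-8/243$. ⋄

Such an advantage is always paid for at lower loads. Write $P_G(t)$ for the blocking probability when all rates are multiplied by $t$, and $P_G^{\rm tree}(t)$ for the value given by the tree recursion.

**Theorem 3.** For every finite placement, every $U$ and all request rates,
$$\int_0^1P_G(t)\,dt\ \ge\ \int_0^1P_G^{\rm tree}(t)\,dt.\qquad\diamond$$

The proof is given in Appendix B.

## VII. Conclusion

For large fixed storage, and under Assumption 1, the placement problem reduces to a recursion on trees. With equal popularities and an integer mean number of replicas, its solution is random regular placement.

We have not computed the threshold on $M$, and our estimates would give a large one. The exact optimum remains open for small $M$, at or above critical load, and for popularity profiles that violate Assumption 1.

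## References

[1] B. Tan and L. Massoulié. Optimal content placement for peer-to-peer video-on-demand systems. arXiv:1004.4709.

[2] F. P. Kelly. Loss networks. *Ann. Appl. Probab.* 1, 1991.

[3] M. Leconte, M. Lelarge and L. Massoulié. Bipartite graph structures for efficient balancing of heterogeneous loads. *ACM SIGMETRICS*, 2012.

[4] M. Leconte, M. Lelarge and L. Massoulié. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. arXiv:1207.1659.

[5] M. Leconte, M. Lelarge and L. Massoulié. Adaptive replication in distributed content delivery networks. arXiv:1401.1770.

[6] W. Li, X. Niu, Y. Wei and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

[7] M. Lelarge. Counting matchings in irregular bipartite graphs and random lifts. arXiv:1507.04739.

[8] T. Wu, S. Lu and X. Dong. A sharp upper bound on the number of spanning forests of regular graphs. arXiv:2610.05722.

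[9] Random cluster model on locally tree-like graphs for all non-negative $q,w$. arXiv:2612.19358.

[10] M. Chertkov and V. Chernyak. Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, 2006.

[11] R. Fernández, P. Ferrari and N. Garcia. Loss network representation of Peierls contours. *Ann. Probab.* 29, 2001.

[12] A. A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. *Metody Diskret. Analiz.* 45, 1987.

[13] P. Capéraà. Tail ordering and asymptotic efficiency of rank tests. *Ann. Statist.* 16, 1988.

[14] S. Kumar, A. Young, N. Macris and H. Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Trans. Inf. Theory* 60, 2014.

## Appendix

### A. Proof of Theorem 1 and Proposition 1

The proof has six stages. We first drop the constraints coming from densely overlapping contents, and show that each cycle increases the loss of the resulting system. We then restore the dropped constraints.

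Throughout, $H$ is admissible. Asymptotic notation refers to $M\to\infty$, uniformly over placements. Put
$$d(S)=\sum_{c\in S}d_c,\qquad \omega(S)=M^{-Ud(S)}.$$
Each content is adjacent to at most $\Lambda M^2$ others. Hence it lies in $M^{O(k)}$ connected sets of size $k$.

Two contents sharing at least two boxes are *twins*, and we count each twin pair as one cycle. All other cycles have at least three contents and are called *long*. A quantity is *negligible* if its absolute value is at most $\sum_K\omega(K)^{1+\delta}$ for a constant $\delta>0$, where $K$ ranges over the cycles of $H$.

#### 1) A relaxed system

A *circuit* is a minimal infeasible vector $z$. Its support $S$ is connected, $z(S)=U|\Gamma(S)|+1$, and every proper subset satisfies Hall's condition. Subtracting gives
$$z(S')>U\,|\Gamma(S)\setminus\Gamma(S\setminus S')|\qquad(\emptyset\ne S'\subseteq S).\tag{2}$$

A replica is *shared in $W$* if its content lies in $W$ and its box holds another content of $W$. A set is *thin* if it has no twins and each subset $W$ has at most $2\sqrt M|W|$ shared replicas. Sets inducing a tree, or a graph with a single long cycle, are thin.

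**Lemma 2.** A set $S$ that is not thin contains a cycle with $m$ contents, where either $m<12$ or $|S|\ge M^{m/5}$. ⋄

*Proof.* Twins give $m=2$. Otherwise take a subset with too many shared replicas, and repeatedly delete contents with fewer than $\sqrt M$ shared replicas. Each deletion removes fewer than $2\sqrt M$ shared replicas, so some contents remain. If their shortest cycle has $m$ contents, breadth-first search finds at least $(\sqrt M-1)^{\lfloor(m-1)/2\rfloor}$ contents. ∎

Declare the following vectors *forbidden*:

- the circuits with thin support;
- for twins sharing $j$ boxes, the circuits that these two contents would have if they shared only $\min(j,3)$ boxes, with degrees unchanged.

Let $\mathcal F$ be the set of vectors that dominate no forbidden vector. It is finite, is closed downwards, and contains all feasible vectors. The *relaxed system* accepts a request whenever the new state lies in $\mathcal F$. It has the same insensitive product form. Denote its loss rate by $L^r(H)$. If the set of all contents is thin, it is the original system.

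Call $W$ *tidy* if it is thin or $|W|\le M^{3/4}$. Supports of forbidden vectors are tidy. Call $c\in W$ *ordinary in $W$* if
$$z_c\ge U(d_c-M^{3/4})\tag{3}$$
for every forbidden $z$ whose support contains $c$ and lies in $W$.

In a tidy set, all but a fraction $2M^{-1/4}$ of the contents are ordinary. For thin sets, this follows from (2). If $|W|\le M^{3/4}$, all contents are ordinary, since within a twin-free support each content shares fewer than $|W|$ boxes.

#### 2) An expansion of the loss

A *pattern* $T$ is a finite connected placement with a root content and a graph map into $H$. The map must be bijective on the edges at each content and injective on the edges at each box. Rates are inherited from $H$. Patterns are counted up to isomorphism, and $|T|$ is the number of contents.

*Embedded* patterns are the rooted connected content sets of $H$. *Tree* patterns are those of the universal cover. Define
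$$\varphi(T)=\sum_{T'\subseteq T,\ T'\ni\text{root}}(-1)^{|T\setminus T'|}f(T'),$$
where $f(T')$ is the loss rate of the root in the relaxed system on $T'$.

**Lemma 3.** (i) Every tidy pattern satisfies $|\varphi(T)|\le\omega(T)^{1-o(1)}$.

(ii) Suppose that all connected sets of at most $s$ contents containing $c$ are tidy. Then the relaxed loss rate of $c$ is within $M^{-\Omega(Ms)}$ of $\sum\varphi(T)$, summed over embedded patterns with root $c$ and $|T|\le s$. ⋄

*Proof.* Use durations equal to one, and drive all subsystems by the same stationary arrivals. Add a test request for the root $c$ at time $0$. Let $N_t$ count all arrivals in $(t-1,t]$.

Explore backwards from the test request. For a request for $c'$ at time $t$, list all forbidden $z\le N_t$ whose support contains $c'$. Then explore the earlier requests in $(t-1,t)$ for the contents in these supports. The exploration terminates almost surely, since the arrival process has gaps longer than one. Let $R$ consist of $c$ and the listed supports.

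In any subsystem $T'$, the fate of the test request depends only on the component of $c$ in $T'\cap R$. For each sample path, the alternating sum over subsets of $T$ therefore vanishes unless $T\subseteq R$ and $T$ is connected.

To a support $S$ listed at time $t$, associate the sites $S\times\{\lfloor t\rfloor\}$. At every step, the sites found form a connected set containing $(c,0)$, in a graph of degree $O(M^2)$. Call $(c',j)$ *heavy* if $c'$ has at least $U(d_{c'}-M^{3/4})-1$ arrivals in $[j-1,j+1)$. This has probability at most $\omega(c')^{1-o(1)}$. These events are independent across contents, and across times of the same parity. Hence, for a given site set $Q$, at least half its sites are heavy with probability at most $M^{-\Omega(M|Q|)}$.

For (i), explore within $T$. A nonzero contribution requires a site set $Q$ projecting onto $T$. By (3), applied to each time section, at least half its sites are heavy. Moreover, every site of every ordinary content of $T$ is heavy, which has probability at most $\omega(T)^{1-o(1)}$. Take the geometric mean of the two bounds, with weight $M^{-1/2}$ on the first. Summing over $Q$ and multiplying by $\Lambda2^{|T|}$ proves (i).

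For (ii), Möbius inversion shows that the truncated sum is exact on $\{|R|\le s\}$. Elsewhere the error is at most $M^{O(s)}$. Stop the exploration when it first contains more than $s$ contents. Both the last support and the union of the earlier ones are tidy, so at least half the sites are heavy. A union bound gives $\Pr(|R|>s)\le M^{-\Omega(Ms)}$. ∎

Möbius inversion on growing balls of the universal cover now gives the absolutely convergent expansion
$$\ell(H)=\sum_{T\text{ tree pattern}}\varphi(T).$$
This also holds with multiple edges. One-content patterns contribute $E_c(d_c)$. In the setting of Lemma 1, patterns avoiding the changed contents are common to both placements. The remaining patterns of size at least two contribute at most $x\sum_{k\ge2}M^{O(k)}M^{-(1-o(1))kUd_0}$. This proves Lemma 1.

#### 3) The effect of one cycle

**Lemma 4.** If a connected admissible placement $H'$ has exactly one cycle $K$, and $K$ is long, then $L(H')-\ell(H')\ge\omega(K)^{1+o(1)}$. ⋄

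*Proof.* Write the cycle as $c_1,b_1,\dots,c_m,b_m$, and multiply all rates by $t$. Sum out the attached trees with the tree recursion. This leaves a factor $Z_0(t)$, independent effective demands $D_i'$ at $c_i$, and independent effective capacities $U_i$ at $b_i$.

Let $x_i$ be the load that $c_i$ sends to $b_i$. The cycle is feasible if and only if there is a periodic integer solution of
$$x_{i+1}=(D'_{i+1}-U_i+x_i)^+,\qquad x_i\le U_i.$$
Indeed, a feasible assignment satisfies these equations with $\ge$ in place of $=$, and iterating downwards gives equality.

The map once around the cycle has the form $x\mapsto\max(a,x+b)$. So the values of $x_1$ that give solutions form an interval, and consecutive solutions differ by one in every coordinate. The indicator of feasibility is the number of solutions minus the number of consecutive pairs. Taking expectations,
$$Z=Z_0\Big(\operatorname{Tr}\prod_iP_i-\operatorname{Tr}\prod_iR_i\Big),\tag{4}$$
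where
$$P_i(x,y)=\Pr\big(U_i\ge x,\ (D'_{i+1}-U_i+x)^+=y\big),\qquad0\le x,y\le U,$$
$$R_i(x,y)=\Pr\big(U_i>x,\ D'_{i+1}-U_i+x=y\big),\qquad0\le x,y<U.$$

We estimate these matrices for complex $t$ with $|t-1|\le1/2$, measuring masses by sums of moduli. Induction from the leaves shows that each $Y_e$ has mass at most $e^{-M}$ below $U$, and each $X_e$ has mass $M^{-\Omega(M)}$ above $0$. In the inductive step, losing one unit of capacity multiplies the relevant Poisson mass or tail by $O(M)$. The total relative correction is thus at most $(1+e^{-M}M^{O(1)})^{\Lambda M}-1$.

Let $p_i(j)$ be the $\mathrm{Poi}(t\nu_{c_{i+1}})$ mass at $U(d_{c_{i+1}}-2)+j$. The same estimate shows that, up to relative errors $O(e^{-M/2})$,
$$P_i(x,0)=1,\qquad P_i(x,y)=p_i(U+y-x)\ \ (y\ge1),\qquad R_i(x,y)=p_i(U+y-x).$$

The maps $v\mapsto P_iv/(P_iv)(0)$ are contractions near the all-ones vector. Hence there are periodic vectors $v_i$ and scalars $\mu_i$, analytic in $t$, with $P_iv_{i+1}=\mu_iv_i$. All their entries are $1+O(e^{-M/2})$. The matrices
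$$S_i(x,y)=\frac{P_i(x,y)v_{i+1}(y)}{\mu_iv_i(x)}$$
have unit row sums. Their action on functions modulo constants gives $\operatorname{Tr}\prod S_i=1+\operatorname{Tr}\prod\widetilde S_i$, where
$$\widetilde S_i(x,y)=\sum_{y'>y}\big(S_i(x+1,y')-S_i(x,y')\big),\qquad0\le x,y<U.$$
The leading terms telescope, so
$$\widetilde S_i(x,y)=\frac{R_i(x,y)}{\mu_i}\big(1-\theta_i(x,y)\big),\qquad\theta_i(x,y)=\frac{p_i(2U-x)}{p_i(U+y-x)}+O(e^{-M/3}).$$
The last ratio is $\Theta(M^{y-U})\,t^{U-y}$. By Cauchy's estimate, at $t=1$ we have $M^{-U-1}\le\theta_i\le1/2$ and $\theta_i'>0$. Also, each $R_i(x,y)/\mu_i$ has logarithmic derivative at least one.

Thus $Z=Z_0(\prod\mu_i)(1-\Delta)$, with
$$\Delta=\sum_{x_1,\dots,x_m}\prod_i\frac{R_i(x_i,x_{i+1})}{\mu_i}\Big(1-\prod_i\big(1-\theta_i(x_i,x_{i+1})\big)\Big).$$
At $t=1$, every summand is positive and is at most its own derivative. Therefore $\Delta'\ge\Delta\ge\omega(K)^{1+o(1)}$.

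Apply the same formula to the connected $k$-fold lift of $H'$. As $k\to\infty$, its term $\Delta$ vanishes together with its derivative. By Lemma 3, its loss divided by $k$ tends to $\ell(H')$. Hence $\ell(H')=-(\log Z_0\prod\mu_i)'$, and (1) gives $L(H')-\ell(H')=\Delta'/(1-\Delta)$. ∎

Twins are treated directly. For two contents $c,c'$ sharing $j\le3$ boxes, let
$$u_j=\Pr\big(D_c+D_{c'}>U(d_c+d_{c'}-j)\ \big|\ D_c\le Ud_c,\ D_{c'}\le Ud_{c'}\big).$$
By (1), the two rootings of this pair contribute a total $\varphi$ equal to $u_j'/(1-u_j)$. Poisson ratios give
$$u_j=\Theta(M^{jU-1})\Pr(D_c=Ud_c)\Pr(D_{c'}=Ud_{c'}),\qquad u_j'/u_j=U(d_c+d_{c'})+O(1).$$
For a twin pair $K$ sharing $j\le\Lambda M$ boxes, it follows that
$$\gamma(K):=\frac{u'_{\min(j,3)}}{1-u_{\min(j,3)}}-j\,\frac{u_1'}{1-u_1}\ \ge\ \omega(K)^{1+o(1)}.$$
This is the contribution of the embedded pair, minus that of the two-content tree patterns over it.

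#### 4) Summing over cycles

For a long cycle $K$, let $H_K$ be the connected cover of $H$ consisting of one copy of $K$ with trees attached. Let $w_K(T)$ be the number of non-injective lifts of a tree pattern $T$ to $H_K$. Put
$$\gamma(K)=\sum_{T\text{ unicyclic over }K}\varphi(T)-\sum_{T\text{ tree}}w_K(T)\varphi(T).$$
The first sum is over patterns whose only cycle maps bijectively onto $K$. By Lemma 3(i), $\gamma(K)$ is the limit of $L-\ell$ over growing finite parts of $H_K$. Lemma 4 therefore gives $\gamma(K)\ge\omega(K)^{1+o(1)}$.

We claim that $L^r(H)-\ell(H)-\sum_K\gamma(K)$ is negligible. Components without cycles contribute zero, and we ignore them.

*Truncation.* Let $s(c)$ be the least integer $s\ge\sqrt M$ such that some cycle $K$ with at most $s/\log M$ contents lies within distance $s$ of $c$. By minimality and Lemma 2, connected sets of at most $s(c)$ contents containing $c$ are tidy. Apply Lemma 3(ii) with $s=s(c)$, and add the larger embedded patterns that are trees or have a single long cycle. The resulting error is at most
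$$M^{-\Omega(Ms)}\le\omega(K)^2M^{-3s}.$$
At most $|K|(\Lambda M^2)^r$ contents lie at distance $r$ from $K$. So the sum of these errors is negligible.

*Cancellation.* A pattern whose image is a tree is embedded, and cancels between $L^r$ and $\ell$. Patterns whose image has a single cycle $K$, with $K$ long, cancel against $\gamma(K)$. Here a tree pattern has $w_K(T)=1$: in $H_K$, one component above its image is a copy of that image, and the others are trees. Two-content patterns over twins cancel by the definition of $\gamma$.

*Remaining patterns.* All are tidy. Their coefficients are polynomial in $M|T|$, because a non-injective lift, together with its cycle, is determined by a path in $T$ that winds once around that cycle. Each has a cycle $K$ in its image such that
$$d(T)\ge(1+\delta)d(K),\qquad\delta=1/(2\Lambda^2+2).\tag{5}$$
There are three cases.

- The image contains twins. Then $|T|\ge3$, and we take the twin pair.
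- The image contains two long cycles sharing at most one vertex. We take the one with smaller $d(K)$.
- The image has no twins and contains three internally disjoint paths with common ends. Let $a_1\le a_2\le a_3$ be the total degrees of their interior contents. Then $a_3\ge M/\Lambda$, and the first two paths form a cycle with $d(K)\le2\Lambda M+2a_3\le a_3/\delta$.

There are $M^{O(k)}$ embedded, tree or unicyclic patterns of size $k$ whose image contains a given content. Lemma 3(i) and (5) now prove the claim. Consequently,
$$L^r(H)-\ell(H)\ge\sum_K\omega(K)^{1+o(1)}.\tag{6}$$

#### 5) The cost of accepting a request

Use exponential durations. Let $r(n)$ be the loss rate of the relaxed system in state $n$, and let $\mathcal Q$ be its generator. Choose $h$ with $r+\mathcal Qh=L^r(H)$. For $n+e_c\in\mathcal F$, the implied cost of a request is
$$\partial_ch(n)=h(n+e_c)-h(n).$$

Call $c$ *warm* if $n_c\ge Ud_c/4$. For a constant $k_0$, define the increasing function
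$$F_c(n)=\sum_{W\ni c\text{ connected},\ |W|>k_0}|W|\;\mathbf 1\{\text{at least }|W|/4\text{ contents of }W\text{ are warm}\}.$$

**Lemma 5.** For fixed $k_0$ and large $M$, $|\partial_ch(n)|\le1+F_c(n)$. ⋄

*Proof.* Run the systems started from $n$ and $n+e_c$ until time $\tau=\sqrt M$, with common arrivals and durations. Let $N_t$ be the process started from $n+e_c$ that accepts everything. Let $\bar N$ be $n+e_c$ plus all arrivals in $[0,\tau]$.

Take the supports of all forbidden $z\le\bar N+\mathbf 1$. Let $R$ consist of $c$ and the contents reached from it by chains of intersecting supports. Outside $R$, the two systems have the same requests and block the same contents.

Suppose that $c'\in R$ and $|R|>k_0$. A shortest chain from $c$ to $c'$ uses each content at most twice. Add to it a connected union of supports, grown from $c$ until it first exceeds $k_0$ contents. By (3), this gives a connected set $W\ni c,c'$, with $|W|>k_0$, in which at least half the contents $u$ have $\bar N_u\ge Ud_u/2$. If fewer than $|W|/4$ contents are initially warm, this event has probability $M^{-\Omega(M|W|)}$. Hence
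$$\mathbb E|R|\le k_0+1+F_c(n),\qquad\sum_{c'}\Pr(c'\in R)^{1/4}\le M^{O(k_0)}+F_c(n).\tag{7}$$

Say that $c'$ is *at risk* at time $t$ if it lies in the support $S$ of a forbidden vector below $N_t+e_{c'}$. This requires $N_t(S)\ge Ud(S)-2U\sqrt M|S|$. On the other hand, $N_t(S)$ is dominated by $\mathrm{Bin}(Ud(S),e^{-t})+\mathrm{Poi}(\Lambda|S|)$. For $t\ge M^{-1/4}$, Chernoff's bound and a sum over $S$ show that $c'$ is at risk with probability at most $e^{-\sqrt M}$, whatever $n$ is.

By Dynkin's formula, $\partial_ch(n)$ is the expected integrated difference of loss rates, plus the expected difference of $h$ at time $\tau$. The interval $[0,M^{-1/4}]$ contributes at most $\Lambda M^{-1/4}\mathbb E|R|$. Later, only contents of $R$ that are at risk contribute. By (7) and the Cauchy–Schwarz inequality, the whole integral is $o(1)(1+F_c(n))$.

For the terminal term, let $h_u^*(N)$ be the maximum of $|\partial_uh(n')|$ over $n'\le N$ with $n'+e_u\in\mathcal F$. Let $a<\infty$ be the largest $L^2$ norm of these increasing functions under independent $\mathrm{Poi}(2\nu_u)$ variables. This product law dominates $N_\tau$.

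Let $J_u\le U\Lambda M$ be the absolute difference between the two final counts of $u$. Passing through the minimum of the two final states bounds the difference of $h$ by $\sum_uJ_uh_u^*(N_\tau)$. If $J_u>0$, then $u\in R$. Moreover, the extra request, or a request that arrived while $u$ was at risk, is still present. The latter event has probability $O(e^{-\sqrt M})$. Another use of (7) and Cauchy–Schwarz gives
$$|\partial_ch(n)|\le o(1)(1+a)(1+F_c(n)).$$
The function $F_c$ is increasing and has $L^2$ norm $o(1)$. Therefore $a\le o(1)(1+a)$, so $a=o(1)$, and the lemma follows. ∎

#### 6) Restoring the constraints

Let $G$, $\mathcal D$ and $H$ be as in Proposition 1. The state of $G$, restricted to the contents of $H$, lies in $\mathcal F$. Let $I_c$ indicate that $c$ is blocked in $G$ but not in the relaxed system. The expected drift of $h$ is zero under the stationary law of $G$. Subtracting this from $r+\mathcal Qh=L^r(H)$ gives
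$$L(G)-L^r(H)\ge\sum_c\nu_c\,\mathbb E\big[I_c(1-\partial_ch)\big]\ge-\sum_c\nu_c\,\mathbb E[I_cF_c].\tag{8}$$
The first inequality is an equality when $\mathcal D=\emptyset$.

Let $\mathcal E_c$ be the event that some circuit $z\le n+e_c$ of $G$ has a support that contains $c$ and either meets $\mathcal D$ or is not thin. This event is increasing, and $I_c\le\mathbf 1_{\mathcal E_c}$. Feasibility is a decreasing event. By the Harris inequality, we may therefore bound $\mathbb E[\mathbf 1_{\mathcal E_c}F_c]$ using independent Poisson demands.

Define a second product law $\Pr'$. For each content of $H$, multiply the probabilities of the warm values by $M^{M/(10\Lambda)}$, and scale down the other probabilities. This law dominates the Poisson law. For $0<\lambda\le1$, it changes each $\mathbb Ee^{\lambda n_c}$ by only $M^{-\Omega(M)}$. For an increasing event $\mathcal E$ and a set $W'$,
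$$\Pr(\mathcal E,\ \text{all of }W'\text{ warm})\le M^{-M|W'|/(10\Lambda)}\,{\Pr}'(\mathcal E).$$
Summing over the sets in $F_c$ shows that, for any constant $A'$, a large enough $k_0$ gives
$$\mathbb E[I_cF_c]\le M^{-A'M}\,{\Pr}'(\mathcal E_c).\tag{9}$$

The next lemma is the only place where balance is used.

**Lemma 6.** Fix $c\notin\mathcal D$ and $g\ge1$. Under $\Pr'$, the probability that some connected $S\ni c$, disjoint from $\mathcal D$, has $|\Gamma(S)|\ge g$ and $n(S)\ge(1-\varepsilon/4)U|\Gamma(S)|$ is at most $e^{-\Omega(g)}$. ⋄

*Proof.* Start with $S_0=\{c\}$. While some content of $S$ has more than a fraction $\varepsilon/4$ of its boxes outside $\Gamma(S_0)$, add it to $S_0$. At the end, $g_0:=|\Gamma(S_0)|=\Omega(M|S_0|)$. Every content of $S$ shares a box with $S_0$, so $S_0$ is connected by steps of length at most three. There are thus $M^{O(k)}$ choices of $S_0$ of size $k$.

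Let $S^+\supseteq S$ be the set of contents outside $\mathcal D$ with at least a fraction $1-\varepsilon/4$ of their boxes in $\Gamma(S_0)$. It is determined by $S_0$. Summing the balance condition over $\Gamma(S_0)$ gives $\nu(S^+)\le(1-3\varepsilon/4)Ug_0$. But $n(S^+)\ge(1-\varepsilon/4)U\max(g,g_0)$. By Chernoff's bound, this has probability $e^{-\Omega(g+g_0)}$. Sum over $S_0$. ∎

*Circuits avoiding $\mathcal D$.* Among connected non-thin sets $S\ni c$ disjoint from $\mathcal D$, choose one minimizing $g=|\Gamma(S)|$. By Lemma 6, these circuits contribute at most $e^{-\Omega(g)}$ to $\Pr'(\mathcal E_c)$.

Let $K\subseteq S$ be the cycle from Lemma 2. Since $|S|\le\Lambda g$, either $|K|<12$ or $g\ge M^{|K|/5}/\Lambda$. Alternate contents on a shortest path in $S$ have disjoint boxes, so the distance $r$ from $c$ to $K$ is $O(g/M)$. For large $A'$,
$$M^{-A'M}e^{-\Omega(g)}\le\omega(K)^2M^{-3r}.$$
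The sum over $c$ is negligible.

*Circuits meeting $\mathcal D$.* For each $c\notin\mathcal D$ having such a circuit, choose one. Remove $\mathcal D$ from its support, and keep the component of $c$. Let $S$ be a component of the union of all the sets kept. Then $\Gamma(S)$ meets $\Gamma(\mathcal D)$. Adding the sets one at a time, and applying (2) to each new part, gives
$$n(S)\ge U|\Gamma(S)\setminus\Gamma(\mathcal D)|.$$

Distinct components have disjoint boxes. Those with at least a fraction $\varepsilon/4$ of their boxes in $\Gamma(\mathcal D)$ have total size $O(|\Gamma(\mathcal D)|)$. Every other component satisfies the event in Lemma 6 at one of the at most $M|\Gamma(\mathcal D)|$ contents stored in $\Gamma(\mathcal D)$. The expected total size is therefore $O(M|\Gamma(\mathcal D)|)$. Including $\mathcal D$ itself, these circuits contribute $O(M)(|\mathcal D|+|\Gamma(\mathcal D)|)$ to $\sum_c\Pr'(\mathcal E_c)$.

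Combining these bounds with (6), (8) and (9) proves Proposition 1. Taking $\mathcal D=\emptyset$ proves Theorem 1(i). Strictness follows because the right-hand side of (6) exceeds the negligible terms whenever there is a cycle.

For Theorem 1(ii), suppose that every connected set of at most $s$ contents containing $c$ induces a tree. By Lemma 3, the relaxed loss rate of $c$ is within $M^{-\Omega(Ms)}$ of $\nu_c\beta_c$. By Lemma 6, $\Pr'(\mathcal E_c)\le e^{-\Omega(s)}$. By Lemma 5 and (9), the term of $c$ in the equality in (8) is $O(\Pr'(\mathcal E_c))$. Every other content contributes a bounded amount. Average over $c$, pass to the limit along the sequence, and let $s\to\infty$. ∎

*Proof of Corollary 1.* Construct $H$ and $G'$ as in the proof of Theorem 2. Dynkin's formula gives (8) for time averages under any admission policy, where $I_c$ now indicates a rejection that the relaxed system would not make. The state is dominated by the process that accepts everything. Thus (9), applied with the sure event, bounds the error by $M^{-AM}\sum_c\nu_c$. Finally, $L^r(H)\ge\ell(H)\ge\ell(G')\ge P^*(M)\sum_c\nu_c$. ∎

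### B. Proof of Theorem 3

#### 1) An order preserved by the recursion

For integer random variables, write $X\preceq X'$ if
$$\Pr(X'\le k)\Pr(X\le l)\le\Pr(X'\le l)\Pr(X\le k)\qquad(k\le l).$$
This implies stochastic domination. Call $X$ *regular* if $X\preceq X+1$, that is, if its distribution function is log-concave. Write $[X]=\Pr(X\le0)$, and let all sums have independent terms. If $X\preceq X'$ and $V\preceq V'$, then, as in [13],
$$[X'+V']\,[X+V]\le[X'+V]\,[X+V'].\tag{10}$$

To check this, note that $\Pr(X'\le j)/\Pr(X\le j)$ is a nonnegative mixture of a constant and indicators $\mathbf 1\{j\ge u\}$. Put
$$a=\Pr(X+V\le0,\ V\le-u),\qquad b=\Pr(X+V\le0,\ V>-u),$$
and define $a',b'$ using $V'$. It suffices to show $a'b\le ab'$. Let $\lambda=\Pr(V'\le-u)/\Pr(V\le-u)$; the case of a zero denominator is trivial. Conditioning on $X$ gives $a'\le\lambda a$ and $b'\ge\lambda b$, as required.

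Applying (10) to two shifts of $V$ shows that adding a regular variable preserves the order and regularity. So do taking the positive part and conditioning to be nonpositive.

Put $V_e=-Y_e$. The tree recursion is then monotone in the messages $(X_e,V_e)$ and in the demands. Started from $X_e=0$ and $V_e=-U$, it increases to its least regular fixed point. It converges because $X_e$ is dominated by $D_c$.

#### 2) A functional that decreases

Allow any regular demands $D_c\ge0$ with $\Pr(D_c=0)>0$. For regular messages with $\Pr(X_e=0)>0$, define
$$\Phi=\frac{\prod_c\big[D_c+\sum_{e\ni c}V_e\big]\ \prod_b\big[\sum_{e\ni b}X_e-U\big]}{\prod_e[X_e+V_e]}.$$
Let $W$ be the infimum of $\Phi$ over regular fixed points.

Suppose that all messages lie below their updates $(\hat X_e,\hat V_e)$, or that all lie above them. Updating one message on $e$ preserves this property. It multiplies $\Phi$ by
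$$\frac{[\hat X_e+\hat V_e]\,[X_e+V_e]}{[\hat X_e+V_e]\,[X_e+\hat V_e]},$$
which is at most one by (10). Repeated updates converge monotonically to a fixed point. Hence $W\le\Phi$ at any such family of messages. This has three consequences.

(a) Increasing a demand in the order $\preceq$ does not increase $W$. Indeed, an old fixed point lies below its new updates, and its content factor decreases.

(b) Suppose that a demand law is a mixture, with weights $p$ and $1-p$, of a law below it and a law above it. Then $W\ge pW'+(1-p)W''$, where $W'$ and $W''$ correspond to the two laws. This holds because $\Phi$ is linear in each demand law.

(c) Deleting an edge $e=(c,b)$ does not increase $W$. At a fixed point, delete $e$ and replace $D_c$ by $(D_c+V_e)^+$. This leaves $\Phi$ unchanged, and the remaining messages lie above their updates. Then restore $D_c$ using (a).

On a forest, $W$ is the probability of feasibility. To see this, root each nontrivial tree at a box, and divide each vertex factor by the factor of its parent edge. What remains is the product, over boxes, of the probability that the loads from their children fit, given feasibility further down.

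#### 3) Reduction to forests

Replace each Poisson demand by $(D_c-\xi_c)^+$, where the $\xi_c$ are independent and $\Pr(\xi_c\ge j)=\eta^j$. This keeps positive mass at zero after conditioning on $D_c$.

The law of $D_c$ given $D_c\ge i$ is a mixture of the point mass at $i$, which lies below it, and the law given $D_c\ge i+1$, which lies above it. All these laws are regular. Repeated use of (b) gives
$$W\ge\sum_{n\text{ feasible}}\Pr(D=n)\,W_n,$$
where $W_n$ corresponds to the demands $(n_c-\xi_c)^+$.

A feasible $n$ has an assignment supported on a forest, obtained by shifting flow around cycles until edges empty. Delete the other edges and use (c). This gives $W_n\ge1$, and hence $W\ge Z(1)$.

The least fixed point for Poisson demands lies above its updates for the reduced demands. Letting $\eta\to0$ therefore gives $Z(1)\le\Phi^*(1)$, where $\Phi^*(t)$ is the value of $\Phi$ at the least fixed point for rates $t\nu$.

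#### 4) Integration over the load

Take $s<t$. Keep the messages at the least fixed point for $s$ while raising the load to $t$. By monotonicity, $\log\Phi$ decreases at rate at least $\sum_c\nu_c\beta_c(s)$. Updating the messages then leads to the least fixed point for $t$, without increasing $\Phi$.

Each $\beta_c(t)$ is nondecreasing, and $\Phi^*(0)=1$. Riemann sums give
$$-\log Z(1)\ge-\log\Phi^*(1)\ge\int_0^1\sum_c\nu_c\beta_c(t)\,dt.$$
By (1), applied at each load, the left-hand side equals $(\sum_c\nu_c)\int_0^1P_G(t)\,dt$. ∎
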